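# Halving the Exponent: Worst-Case Rates of Continuous-Time Fictitious Play under Selective Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a risk-averse multi-population mean-field game, each population optimizes against the worst feasible flows of the others within a total-variation radius. Jeloka, Ganguly and Tsiotras proved that continuous-time fictitious play has exploitability $O(1/s)$ when every radius is one, for Lipschitz rewards with a separate monotone own-population term. We determine how far this extends when each ordered pair of populations has its own radius. Call a population *selective* if its radii are neither all zero nor all one. Let $m$ be the largest number of visits to selective populations on a walk along pairs of radius below one. Suppose that the own-population terms are strongly monotone, and that the coupling is weak if two or more populations are risk-neutral. Then the worst-case convergence exponent is exactly $2^{-m}$, and for $m=\infty$ convergence can fail however weak the coupling. For a common radius $\varepsilon\in(0,1]$, coupling constant $L$ and monotonicity modulus $\alpha\ge0$, the worst-case limiting exploitability is $\min\{L(1-\varepsilon),L^2/\alpha\}$, up to factors depending only on the number of populations. The lower bounds use one decision step, at most six states, and rewards that are nonlinear in the opponents' distributions.

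## 1. Introduction

Fictitious play (FP) is a standard method for computing mean-field equilibria. In monotone games, its continuous-time version reduces exploitability at the rate $1/s$ [P+20]. Jeloka, Ganguly and Tsiotras [JGT26a] introduced risk-averse multi-population mean-field games (RA-MP-MFGs) and obtained the same rate, assuming monotonicity only within each population.

Their theorem requires ambiguity radius one, so that no population uses the nominal flow of any other. Two extensions are natural. One is a smaller radius. The other, proposed without proof in [JGT26a, Remark 1], lets a population be risk-averse to some opponents and trust the rest. We give matching upper and lower bounds for both.

**A motivating example.** Consider a chain of trading groups. Each trusts the reported position of the preceding group and hedges against everyone else. If the exposure to an untrusted group multiplies the trusted position, a small error in that position can produce a much larger hedge. In the two-state game of Section 5 with $n=2$, the errors of successive groups decay like $s^{-1},s^{-2/3},s^{-4/9},\dots$, although every group is crowd-averse.

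**Contributions.** For Lipschitz rewards that split into a cross-population term and an own-population term, we prove the following.

- **(Cont-a)** Every matrix of radii has a combinatorial *depth* $m$. With strongly monotone own-population terms, and weak coupling if two or more populations are risk-neutral, the worst-case exponent of continuous-time FP is exactly $2^{-m}$. At infinite depth, convergence can fail (Theorem 1).
- **(Cont-b)** For a common positive radius and monotone own-population terms, we determine the worst-case limiting exploitability, up to factors depending only on the number of populations (Theorem 2).
- **(Cont-c)** We give two-state games with polynomial rewards in which the exponent is exponentially small in the number of populations. This holds from every fully mixed initial policy, in both discrete and continuous time (Theorem 3).

The results are stated in the main body and proved in Appendices B–G. Appendix A is a roadmap.

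**Related Work.** The closest result is [JGT26a, Theorem 5], which is the case $\varepsilon=1$ of Theorem 2(a). Its Lyapunov argument descends from [Har98, HS09, P+20]. Our upper bounds use exploitability as a storage function, as in the dissipativity approach to population games [FS13, AM21]. For regularized games, [AB26] gives contraction conditions with several risk-neutral populations, and [JGT26b] treats risk over initial distributions. Static games with ambiguity about opponents are studied in [L+25].

Cycling of FP is classical [Sha64], and the periodic orbit in Appendix F is a Shapley polygon in the sense of [GH95]. Liang, Mohammadi and Zhang [LMZ26] construct a cycle in a $2\times3$ game with a CVaR player. Slow convergence is known for discrete-time FP in zero-sum games [DP14], but the continuous-time rate there is still $1/s$. The slowdown found here is present in continuous time. Exponents $2^{-m}$ also arise from repeated square roots in Sturm's error bounds for linear matrix inequalities [Stu00].

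## 2. Preliminaries: RA-MP-MFGs

**Notation.** We write $[M]=\{1,\dots,M\}$ and $d_{\rm TV}(\nu,\nu')=\frac12\|\nu-\nu'\|_1$. For arrays indexed by time and state,
$$\|v\|=\max_t\tfrac12\|v_t\|_1,\qquad \langle v,p\rangle=\sum_{t,x}v_t(x)p_t(x).$$

**Setting.** There are $M\ge2$ populations, finite state and action spaces $\mathcal X$ and $\mathcal U$, and a horizon $T$. Each population has a fixed initial distribution and transition kernels that do not depend on the mean field. Let $\mathcal F^j$ be the set of flows $(\mu^j_t)_{t=0}^T$ generated by Markov policies of population $j$. It is a polytope, being a projection of the occupation-measure polytope [JGT26a, Remark 2]. Payoffs depend on policies only through flows, so we work with flows.

**Reward.** At time $t$ and state $x$, population $j$ receives $a^j_t(x,\mu_t^{-j})+b^j_t(x,\mu^j_t)$.

**Assumption 1.** There are constants $L>0$, $\alpha\ge0$ and $\ell_t\ge0$, with $\sum_t\ell_t\le L$, such that
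$$|a^j_t(x,\nu)-a^j_t(x,\nu')|\le\ell_t\max_{k\ne j}d_{\rm TV}(\nu^k,\nu'^k).$$
Each $b^j_t(x,\cdot)$ is Lipschitz, and
$$\langle\xi-\xi',\,b^j(\xi)-b^j(\xi')\rangle\le-\alpha\|\xi-\xi'\|^2\qquad\text{for all }\xi,\xi'\in\mathcal F^j.$$

Every game covered by [JGT26a, Theorem 5] satisfies this with $\alpha=0$.

**Objective.** Fix a *radius matrix* $E=(\varepsilon_{jk})_{j\ne k}$ with entries in $[0,1]$. For a nominal profile $\mu\in\prod_k\mathcal F^k$ and a candidate flow $\xi\in\mathcal F^j$, define
$$\mathcal W_j(\mu)=\prod_{k\ne j}\{\nu^k\in\mathcal F^k:\|\nu^k-\mu^k\|\le\varepsilon_{jk}\},$$
$$A_j(\xi;\mu)=\min_{\nu\in\mathcal W_j(\mu)}\langle\xi,a^j(\nu)\rangle,\qquad \Phi_j(\xi;\mu)=A_j(\xi;\mu)+\langle\xi,b^j(\mu^j)\rangle.$$
A constant matrix gives the main model of [JGT26a]. Entries in $\{0,\varepsilon\}$ give the model of its Remark 1. We write $\mathcal G(E,L,\alpha)$ for the class of games with radius matrix $E$ that satisfy Assumption 1.

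**Definition 1 (Exploitability).** The exploitability of $\mu$ is $\phi=\sum_j\phi_j$, where
$$\phi_j=\max_{\xi\in\mathcal F^j}\Phi_j(\xi;\mu)-\Phi_j(\mu^j;\mu)\ge0.$$

## 3. Selective Risk Aversion

Population $j$ uses the nominal flow of population $k$ only if $\varepsilon_{jk}<1$. We record this in a directed graph.

**Definition 2 (Depth).** Population $j$ is *neutral* if $\varepsilon_{jk}=0$ for all $k\ne j$, *fully averse* if $\varepsilon_{jk}=1$ for all $k\ne j$, and *selective* otherwise. Draw an arc $j\to k$ when $\varepsilon_{jk}<1$. The *depth* $m(E)$ is the supremum, over directed walks, of the number of visits to selective populations.

**Remark 1.** The depth is infinite exactly when a selective population lies on a directed cycle. A common radius has depth $0$ if it equals $0$ or $1$, and infinite depth otherwise. The chain of the motivating example has depth $M-1$ for $M\ge3$.

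## 4. Fictitious Play

An *FP trajectory* is a locally absolutely continuous path $\mu(s)\in\prod_j\mathcal F^j$, $s\ge1$, such that for all $j$ and almost every $s$,
$$\frac{d\mu^j}{ds}=\frac{y^j(s)-\mu^j(s)}{s},\qquad y^j(s)\in\operatorname*{argmax}_{\xi\in\mathcal F^j}\Phi_j(\xi;\mu(s)).\tag{1}$$
We write $\phi(s)$ for the exploitability of $\mu(s)$.

**Theorem 1 (The exponent of FP).** *Let $E$ be any radius matrix, let $m=m(E)$, and let $L,\alpha>0$.*

*(a) Let $m<\infty$. If two or more populations are neutral, assume $2L\sqrt M<\alpha$. Then every FP trajectory of every game in $\mathcal G(E,L,\alpha)$ satisfies*
$$\phi(s)\le C\,s^{-2^{-m}}\qquad(s\ge1),$$
*where $C$ depends only on $M$, $L$, $\alpha$ and $\phi(1)$.*

*(b) Let $m<\infty$ and $\theta>2^{-m}$. There are $c>0$ and a game in $\mathcal G(E,L,\alpha)$, with $T=1$, six states and affine $b^j$, whose FP trajectory from the uniform policy is unique and satisfies $\phi(s)\ge c\,s^{-\theta}$ for all $s\ge1$.*

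*(c) Let $m=\infty$. Then the conclusion of (b) holds with $\theta=0$.*

**Remark 2 (Weak coupling does not restore the rate).** Parts (b) and (c) allow $L$ to be arbitrarily small, and the Lipschitz constants of the $b^j$ in the constructions do not depend on $L$. Thus no smallness condition on $L$, relative to these constants and $\alpha$, yields the FP extension proposed in [JGT26a, Remark 1] for general Lipschitz rewards.

The extension does hold in an additive case. Suppose that all radii lie in $\{0,1\}$, and that each $a^j$ is a function of the trusted flows plus a function of the untrusted flows. If $2L\sqrt M\le\alpha$, then $\phi(s)\le\phi(1)/s$; see Appendix C. The cross terms in the chasing experiments of [JGT26a] are additive in this sense.

### 4.1. A common radius

The next result treats the main model of [JGT26a] and allows $\alpha=0$. We read $L^2/0$ as $+\infty$.

**Theorem 2 (Limiting exploitability).** *Let all radii equal $\varepsilon$, and let $L>0$ and $\alpha\ge0$.*

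*(a) For $\varepsilon\in[0,1]$, every FP trajectory of every game in $\mathcal G(E,L,\alpha)$ satisfies*
$$\phi(s)\le\frac{\phi(1)}s+\min\Big\{2ML(1-\varepsilon),\ \frac{M^2L^2}\alpha\Big\}\qquad(s\ge1).$$

*(b) For $\varepsilon\in(0,1)$, there is a game in $\mathcal G(E,L,\alpha)$, with $T=1$, six states and affine $b^j$, whose FP trajectory from the uniform policy is unique and satisfies*
$$\phi(s)\ge\frac M{2880}\min\Big\{L(1-\varepsilon),\ \frac{L^2}\alpha\Big\}\qquad(s\ge1).$$

**Remark 3.** For $\alpha=0$, the limiting bounds agree up to an absolute constant. For $2L\sqrt M<\alpha$, FP converges at $\varepsilon=0$ by Theorem 1(a). The worst-case limit therefore jumps from zero to order $L^2/\alpha$ as soon as the radius is positive. The games witnessing this jump have own-population Lipschitz constants of order $1/\varepsilon$.

## 5. An Explicit Example

The sharp examples are tailored to one initial policy. A comparable slowdown occurs in a much simpler game.

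Fix integers $m,n\ge2$. The populations are $0,\dots,m$, with $\varepsilon_{r,r-1}=0$ and all other radii equal to one. The depth is $m$. Let $T=1$ and $\mathcal X=\mathcal U=\{0,1\}$, and let the action be the next state.

For $r\ge1$, let $z$ be the mass of population $r-1$ at state $1$. Let $w$ be the mass at state $1$ of a fixed population other than $r$ and $r-1$. Rewards vanish at $t=0$. At $t=1$, every population has own term $b(x,\mu)=-x\mu(1)$, and
$$a^0=-x,\qquad a^r=xw^n-nwz\quad(0<r<m),\qquad a^m=2(2w-1)(x-z).\tag2$$
Discrete-time FP is the recursion $\mu(s+1)=\mu(s)+(y(s)-\mu(s))/(s+1)$ for $s=1,2,\dots$, with $y(s)$ as in (1).

**Theorem 3 (Slow convergence from every fully mixed policy).** *Run continuous-time or discrete-time FP on the game (2) from any fully mixed policy profile. All best responses along the trajectory are unique. With $q=2-1/n$, there is $c>0$ such that*
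$$\phi(s)\ge c\,s^{-q^{-(m-1)}}\qquad\text{for all large }s.$$

As $n$ grows, this exponent tends to $2^{-(m-1)}$, one halving short of the worst case.

## 6. Conclusion

Under the assumptions of Theorem 1, each selective population on a walk halves the worst-case exponent of FP. In a chain, the worst-case time to reach a small accuracy $\delta$ is therefore a power of $1/\delta$ whose degree is exponential in the number of populations. For a common radius below one, an exploitability floor remains, and Theorem 2 gives its order.

Our upper bounds concern continuous time only. Our lower bounds use cross terms that are not affine, as [JGT26a, Theorem 5] permits. We have not determined the sharp rates for affine cross terms, or whether Theorem 1(b) holds at $\theta=2^{-m}$ for $m\ge1$.

# Appendix

## A. Technical summary and roadmap

- **(Res-a) Upper bounds.** Strong monotonicity dissipates the *square* of a population's speed. A selective population can gain exploitability in proportion to the *first power* of its neighbors' speeds. This mismatch costs one square root per level (Appendices B–C).
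- **(Res-b) Lower bounds.** Appendix D realizes a class of planar systems as games with any prescribed radii. Appendix E builds a slow spiral and passes it through a chain of square roots. Appendix F builds a periodic orbit. Appendix G treats the explicit example and is independent of the rest.

In Appendices B–F we use the time $\tau=\log s$, so that (1) reads $\dot\mu^j=y^j-\mu^j$. Initial exploitabilities are written $\phi_j^0$ and $\phi^0$.

## B. Dissipation inequalities

Let $\eta_j=\max_{k\ne j}(1-\varepsilon_{jk})$. Let $A^1_j(\xi)$ be the minimum of $\langle\xi,a^j(\nu)\rangle$ over all $\nu\in\prod_{k\ne j}\mathcal F^k$. Both $A_j(\cdot;\mu)$ and $A_j^1$ are minima of uniformly bounded linear functions, so they are concave and uniformly Lipschitz.

**Lemma 1 (Dependence on the nominal flow).** *For $\xi\in\mathcal F^j$, feasible profiles $\mu,\mu',\bar y$, and $h\in[0,1]$:*

1. $|A_j(\xi;\mu)-A_j(\xi;\mu')|\le L\max_{k:\,j\to k}\|\mu^k-\mu'^k\|$*, where an empty maximum is zero;*
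2. $A^1_j(\xi)\le A_j(\xi;\mu)\le A^1_j(\xi)+L\eta_j$;
3. *if $\mu=(1-h)\mu'+h\bar y$, then $A_j(\xi;\mu)\le A_j(\xi;\mu')+hL\eta_j$.*

*Proof.* Take any feasible $\nu$. Move each $\nu^k$ along the segment toward $\mu^k$ until it is within distance $\varepsilon_{jk}$. (The existence proof in [JGT26a] uses the same interpolation.) The resulting profile lies in $\mathcal W_j(\mu)$, so
$$A_j(\xi;\mu)\le\langle\xi,a^j(\nu)\rangle+L\max_{k\ne j}\big(\|\nu^k-\mu^k\|-\varepsilon_{jk}\big)_+.$$
All distances are at most one, so the $k$-th excess is at most $1-\varepsilon_{jk}$. This gives the upper bound in item 2, and the lower bound is immediate.

Now let $\nu$ attain $A_j(\xi;\mu')$. The $k$-th excess is at most $\|\mu^k-\mu'^k\|$, and it vanishes if $\varepsilon_{jk}=1$. Item 1 follows by symmetry. In item 3 we have $\|\nu^k-\mu^k\|\le(1-h)\varepsilon_{jk}+h$, so the excess is at most $h\eta_j$. ∎

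Along an FP trajectory, put
$$v_j=\|\dot\mu^j\|,\qquad u_j=\max_{k:\,j\to k}v_k,\qquad \psi_j=\phi_j+A_j(\mu^j;\mu)-A_j^1(\mu^j).$$

**Lemma 2 (Dissipation).** *The functions $\phi_j$ and $\psi_j$ are Lipschitz in $\tau$. For almost every $\tau$,*
$$\dot\phi_j+\phi_j+\alpha v_j^2\le2Lu_j,\tag3$$
$$\dot\phi_j+\phi_j+\alpha v_j^2\le2Lu_jv_j\quad\text{if $j$ is neutral},\tag4$$
$$\dot\psi_j+\psi_j\le2L\eta_j.\tag5$$

*Proof.* The path $\mu$ is Lipschitz. By Lemma 1 and Assumption 1, so are $\phi_j$ and $\psi_j$. Fix $\tau>0$ at which all these functions are differentiable and the FP equation holds. Write $x=\mu^j$, $y=y^j$, $p=b^j(x)$ and $A=A_j$. Mark values at time $\tau-h$ by a minus subscript. Then $x-x_-=h(y-x)+o(h)$.

**Step 1: Decomposition.** The flow $y$ is optimal at time $\tau$ and feasible at time $\tau-h$. Hence $\phi_j(\tau)-\phi_j(\tau-h)\le I_1+I_2+I_3$, where
$$\begin{aligned}
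I_1&=[A(y;\mu)-A(y;\mu_-)]-[A(x_-;\mu)-A(x_-;\mu_-)],\\
I_2&=A(x_-;\mu)-A(x;\mu),\\
I_3&=\langle y-x,p-p_-\rangle-\langle x-x_-,p_-\rangle.
\end{aligned}$$

**Step 2: Own-population terms.** Since $(1+h)x=x_-+hy+o(h)$, concavity and Lipschitz continuity give
$$I_2\le-h[A(y;\mu)-A(x;\mu)]+o(h).$$
Since $p-p_-=O(h)$, monotonicity gives
$$\langle y-x,p-p_-\rangle=h^{-1}\langle x-x_-,p-p_-\rangle+o(h)\le-\alpha hv_j^2+o(h).$$
Thus $I_3\le-\alpha hv_j^2-h\langle y-x,p\rangle+o(h)$. Together, $I_2+I_3\le-h(\phi_j+\alpha v_j^2)+o(h)$.

**Step 3: Cross term.** Item 1 of Lemma 1 gives $I_1\le2Lhu_j+o(h)$, which proves (3). If $j$ is neutral, then
$$I_1=\langle y-x_-,\,a^j(\mu^{-j})-a^j(\mu_-^{-j})\rangle\le2Lhu_jv_j+o(h),$$
which proves (4).

**Step 4: The function $\psi_j$.** The same comparison gives
$$\psi_j(\tau)-\psi_j(\tau-h)\le[A(y;\mu)-A(y;\mu_-)]+[A^1_j(x_-)-A^1_j(x)]+I_3.$$
Integrating the FP equation shows that $\mu=e^{-h}\mu_-+(1-e^{-h})\bar y$ for a feasible profile $\bar y$. By item 3 of Lemma 1, the first bracket is at most $hL\eta_j$. By concavity and item 2, the second is at most
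$$-h[A(y;\mu)-L\eta_j-A^1_j(x)]+o(h).$$
The total is at most $h(2L\eta_j-\psi_j)+o(h)$, which proves (5). ∎

## C. Proofs of Theorems 1(a) and 2(a)

*Proof of Theorem 1(a).*

**Step 1: Levels.** A neutral population has an arc to every other population. Since $m<\infty$, no walk leads from a selective population to a neutral one. Fully averse populations have no outgoing arcs. Hence the non-neutral populations form an acyclic graph that no arc leaves.

Put $m_j=0$ if $j$ is fully averse, and $m_j=1+\max_{j\to k}m_k$ if $j$ is selective. Then $m_j\le m$, with equality for some $j$ when $m\ge1$.

**Step 2: Non-neutral populations.** Define
$$e_j(\tau)=\phi_j(\tau)+\alpha\int_0^\tau e^{\sigma-\tau}v_j(\sigma)^2\,d\sigma.$$
Integrate (3) against the weight $e^{\sigma-\tau}$, which has mass at most one. The Cauchy–Schwarz inequality gives
$$e_j\le e^{-\tau}\phi^0_j+2L\int_0^\tau e^{\sigma-\tau}u_j\,d\sigma\le e^{-\tau}\phi_j^0+2L\Big(\frac1\alpha\sum_{k:\,j\to k}e_k\Big)^{1/2}.$$
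By induction on the level, $e_j=O(s^{-2^{-m_j}})$ for every non-neutral $j$.

**Step 3: Neutral populations.** Let $\mathcal N$ be the set of neutral populations. If $\mathcal N=\{j\}$, combine (4) with $2Lu_jv_j-\alpha v_j^2\le L^2u_j^2/\alpha$ to obtain
$$\phi_j\le e^{-\tau}\phi_j^0+\frac{L^2}{\alpha^2}\sum_{k\notin\mathcal N}e_k.$$
If $|\mathcal N|\ge2$, use
$$\sum_ju_jv_j\le\Big(\max_kv_k\Big)\sum_jv_j\le\sqrt M\sum_kv_k^2.\tag6$$
Summing (4) over $\mathcal N$ and integrating gives
$$\sum_{j\in\mathcal N}e_j\le e^{-\tau}\phi^0+\frac{2L\sqrt M}\alpha\sum_{k\in[M]}e_k.$$
The factor is below one, so the neutral terms on the right can be absorbed on the left. In both cases Step 2 completes the proof. All constants depend only on $M,L,\alpha,\phi^0$. ∎

In the additive case of Remark 2, the untrusted part of $A_j$ does not depend on $\mu$ and cancels in $I_1$. Hence (4) holds for every $j$. Summing and using (6) gives $\dot\phi+\phi\le0$, as claimed there.

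*Proof of Theorem 2(a).* Lemma 1 gives $\phi_j\le\psi_j\le\phi_j+L(1-\varepsilon)$. Integrating (5), we obtain
$$\phi_j\le e^{-\tau}\big(\phi_j^0+L(1-\varepsilon)\big)+2L(1-\varepsilon)(1-e^{-\tau})\le e^{-\tau}\phi_j^0+2L(1-\varepsilon).$$
Summing over $j$ proves the first bound. For $\alpha>0$, sum (3) and put $v=\max_kv_k$. Then
$$\dot\phi+\phi\le2MLv-\alpha v^2\le M^2L^2/\alpha,$$
which proves the second. ∎

## D. Planar games

Fix $E$ and $L,\alpha>0$. Identify $\mathbb R^2$ with $\mathbb C$, with $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. Let $\varepsilon_0$ be the minimum of $1/2$ and the positive numbers $\varepsilon_{jk}$. Let $\eta_0$ be the minimum of $1/2$ and the positive numbers $1-\varepsilon_{jk}$. Put
$$\gamma=5\alpha,\qquad\lambda=L/8,\qquad\rho=\lambda\varepsilon_0/6,\qquad d_0=\varepsilon_0\eta_0/6.$$
For $0<D\le\eta_0/8$, let $Q=\{\zeta\in\mathbb C:|\operatorname{Re}\zeta|\le D,\ |\operatorname{Im}\zeta|\le D\}$.

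**Lemma 3 (Realization).** *For each $j$, choose a real number $K_j$, an initial point $z_j(0)$ in the interior of $Q$, an index $k(j)\ne j$, and a function $H_j(\zeta,z)$ on $Q\times Q$ of one of the following types:*

- *(I) $H_j=0$.*
- *(II) Population $j$ is neutral, and $H_j=\lambda'\langle\zeta,z\rangle$ with $0\le\lambda'\le\lambda$.*
- *(III) Population $j$ is not neutral, and $H_j$ is concave and $\rho$-Lipschitz in $\zeta$. Either $H_j$ does not depend on $z$, or $j\to k(j)$ and $H_j$ is $\lambda$-Lipschitz in $z$.*

*There is a game in $\mathcal G(E,L,\alpha)$, with $T=1$, six states and affine $b^j$, whose FP trajectories from the uniform policy correspond bijectively to the solutions of*
$$\dot z_j=y_j-z_j,\quad y_j\in\operatorname*{argmax}_{Q}P_j,\quad P_j(\zeta)=H_j(\zeta,z_{k(j)})+\langle\zeta,(-\gamma+\mathrm iK_j)z_j\rangle.\tag7$$
*Along these trajectories,*
$$\phi_j\ge P_j(y_j)-P_j(z_j)+d_0e^{-\tau}.\tag8$$

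*Proof.* Let $\mathcal X=\{0,\dots,5\}$. All agents start at state $0$, and rewards vanish at $t=0$. We identify a flow with its distribution at $t=1$. States $1,2$ carry the planar variable. States $3,4,5$ are decoys, on which the adversary will spend its budget.

**Step 1: Dynamics.** Put
$$z_x=\mathbb 1_{x=1}+\mathrm i\,\mathbb 1_{x=2}-(1+\mathrm i)D,\qquad z(\nu)=\sum_x\nu(x)z_x,\qquad d(\nu)=\sum_{x\ge3}\nu(x).$$
Note that $|z_x|\le1$. Let $\mathcal F$ be the set of distributions with $z(\nu)\in Q$ and $d(\nu)\le1-4D$. These two constraints already imply $\nu(0)\ge0$. Thus $\mathcal F$ is the product of a square and a simplex, and it has 16 vertices.

Give each population one action leading to each vertex. The desired initial flow of population $j$ has planar value $z_j(0)$ and mass $d_0/3$ on each decoy, so it lies in the relative interior of $\mathcal F$. For large $N$, it is a mixture of the barycenter of the vertices, with weight $16/N$, and another point of $\mathcal F$. Add $N-16$ actions leading to that point. Then $\mathcal F^j=\mathcal F$, and the uniform policy induces the desired flow.

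**Step 2: Own-population reward.** Define
$$b^j(0,\mu)=0,\qquad b^j(1,\mu)+\mathrm i\,b^j(2,\mu)=(-\gamma+\mathrm iK_j)z(\mu),$$
and $b^j(x,\mu)=-1-\gamma\mu(x)$ for $x\ge3$. For $\Delta=\mu-\mu'$,
$$\langle\Delta,b^j(\mu)-b^j(\mu')\rangle=-\gamma\sum_{x=1}^5\Delta(x)^2\le-\alpha\Big(\sum_{x=1}^5|\Delta(x)|\Big)^2\le-\alpha\|\Delta\|^2.$$

**Step 3: Cross reward.** Write $k=k(j)$. For type (I), take $a^j=0$. For type (II), take $a^j(x,\nu)=\lambda'\langle z_x,z(\nu^k)\rangle$, which is $2\lambda$-Lipschitz.

For type (III), choose $l$ with $\varepsilon_{jl}>0$, taking $l=k$ if $\varepsilon_{jk}>0$. Let $B$ be the disc of radius $\varepsilon_0/6$ about the origin. Let $w(\nu)$ be the projection onto $B$ of $(\nu(3)-\varepsilon_0/3)+\mathrm i(\nu(4)-\varepsilon_0/3)$. Define
$$g(w,z)=\max_{\zeta\in Q}\big[H_j(\zeta,z)-\lambda\langle w,\zeta\rangle\big],$$
extended to $z\notin Q$ by projecting $z$ onto $Q$. Put
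$$a^j(x,\nu)=\lambda\langle w(\nu^l),z_x\rangle+g\big(w(\nu^l),z(\nu^k)\big)+\lambda\big(\nu^k(0)-d(\nu^k)\big),\tag9$$
omitting the last term if $H_j$ does not depend on $z$.

The function $g$ is $\lambda$-Lipschitz in each argument. The maps $w$, $z$ and $\nu\mapsto\nu(0)-d(\nu)$ are $2$-Lipschitz for $d_{\rm TV}$. Hence $a^j$ has Lipschitz constant at most $8\lambda=L$.

In every case, $\langle\xi,a^j(\nu)\rangle$ depends on $\xi$ only through $z(\xi)$. Since $\mathcal F$ is a product and $b^j$ is negative on the decoys, best responses put no mass on them. Along every FP trajectory, each decoy therefore has mass $d_0e^{-\tau}/3$.

**Step 4: The worst case for type (III).** Let $\mu\in\mathcal F$ satisfy $d(\mu)\le d_0$, let $\beta\in[\varepsilon_0,1-\eta_0]$, and let $w\in B$. We claim that moving mass $\beta$ from state $0$ to the decoys can produce $\nu\in\mathcal F$ with $w(\nu)=w$.

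The required values of $\nu(3)$ and $\nu(4)$ lie in $[\varepsilon_0/6,\varepsilon_0/2]$. They exceed the nominal masses and sum to at most $\beta$. Send the remaining moved mass to state $5$. Then $d(\nu)\le d_0+1-\eta_0\le1-4D$, which proves the claim.

Suppose that $H_j$ depends on $z$. For $\nu\in\mathcal W_j(\mu)$ and $\Delta=\nu^k-\mu^k$,
$$\Delta(0)-d(\Delta)\ge-\|\Delta\|_1+|\Delta(1)|+|\Delta(2)|\ge-2\varepsilon_{jk}+|z(\nu^k)-z(\mu^k)|.$$
Since $g$ is $\lambda$-Lipschitz in $z$, (9) gives, with $w=w(\nu^l)$,
$$\langle\xi,a^j(\nu)\rangle\ge\lambda\langle w,z(\xi)\rangle+g(w,z(\mu^k))+\lambda\big(\mu^k(0)-d(\mu^k)-2\varepsilon_{jk}\big).$$
Every $w\in B$ is attained with equality. If $\varepsilon_{jk}>0$, apply the claim to $\mu^k$ with $\beta=\varepsilon_{jk}$. If $\varepsilon_{jk}=0$, apply it to $\mu^l$ with $\beta=\varepsilon_0$. The latter choice also attains every $w\in B$ when $H_j$ does not depend on $z$.

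The function $H_j(\cdot,z)$ has a concave $\rho$-Lipschitz extension to the plane. It therefore has a supergradient in $\lambda B$ at each point of $Q$, and
$$\min_{w\in B}\big[\lambda\langle w,\zeta\rangle+g(w,z)\big]=H_j(\zeta,z).$$

**Step 5: The payoff.** For all three types, up to a term independent of $\xi$,
$$\Phi_j(\xi;\mu)=P_j(z(\xi))-\sum_{x\ge3}\xi(x)\big(1+\gamma\mu^j(x)\big),\qquad z_j=z(\mu^j).$$
This yields (7) and (8). ∎

**Remark 4 (Uniqueness when $K_j=0$).** In this case $z_j$ is determined by its initial value and the path $z_{k(j)}$. For two solutions, adding the optimality inequalities gives $\langle y_j-y_j',z_j-z_j'\rangle\le0$, so $|z_j-z_j'|$ is nonincreasing.

We call a population *idle* if $H_j=0$, $K_j=0$ and $z_j(0)=0$. Its unique solution is $z_j\equiv0$. Populations not mentioned in a construction are idle.

## E. Proof of Theorem 1(b)

If $m=0$, make every population idle and use (8). Now let $m\ge1$. Choose $\kappa\in(1/2,3/4]$ with $\kappa2^{1-m}\le\theta$, and put
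$$\Omega=\frac{\kappa(2\kappa-1)}4,\quad\omega_r=-\frac\kappa{2^r}+\mathrm i\Omega,\quad K=\frac{3\gamma}{\Omega^2},\quad D=\min\Big\{\frac{\eta_0}8,\frac\rho{K+6\gamma}\Big\}.$$
Write $\omega=\omega_0$. Then $|\omega|\le1$ and $1/4\le|1+\omega|\le1$.

The first lemma provides a fully averse population whose flow converges only like $s^{-\kappa}$.

**Lemma 4 (A slow spiral).** *There is a concave $\rho$-Lipschitz function $H(\zeta)$ on $Q$ such that (7), with $H_j=H$, $K_j=K$ and $z_j(0)=D/2$, has the unique solution $z(\tau)=(D/2)e^{\omega\tau}$.*

*Proof.*

**Step 1: An inequality along the spiral.** For $c\in\mathbb C$ and $u\in\mathbb R$, put
$$B_c(u)=\int_0^u\langle c(e^{\omega v}-1),\omega e^{\omega v}\rangle\,dv,\qquad\Lambda(u)=\frac{|\omega|}\kappa|1-e^{-\kappa u}|.$$
Here $\Lambda(u)$ is the length of the curve $e^{\omega v}$ between $v=0$ and $v=u$. Hence
$$|e^{\omega u}-1|\le\Lambda(u),\qquad|B_c(u)|\le\tfrac12|c|\Lambda(u)^2.\tag{10}$$

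Let $c_0=\mathrm i(1+\bar\omega)=\Omega+\mathrm i(1-\kappa)$. Direct integration gives $B_{c_0}(u)=\Omega e^{-\kappa u}(G_1(u)-G_2(u))$, where
$$G_1(u)=\frac{e^{\kappa u}+(2\kappa-1)e^{-\kappa u}}{2\kappa},\qquad G_2(u)=\cos\Omega u+\frac{1-\kappa}\Omega\sin\Omega u.$$
Both functions have value $1$ and derivative $1-\kappa$ at zero. Moreover,
$$G_1''\ge\kappa(2\kappa-1)\cosh\kappa u=4\Omega\cosh\kappa u,\qquad|G_2''|\le\Omega^2+(1-\kappa)\Omega\le\Omega.$$
Integrating twice gives $G_1-G_2\ge2\Omega(\cosh\kappa u-1)/\kappa^2$. Therefore
$$B_{c_0}(u)\ge\frac{\Omega^2}{\kappa^2}(1-e^{-\kappa u})^2\ge\Omega^2\Lambda(u)^2.$$

Now take
$$c=\frac{-\gamma+\mathrm iK}{1+\omega}=\frac{Kc_0}{|1+\omega|^2}-\frac\gamma{1+\omega}.$$
Since $B_c$ is real-linear in $c$, (10) gives
$$B_c(u)\ge(K\Omega^2-2\gamma)\Lambda(u)^2\ge\gamma|e^{\omega u}-1|^2.\tag{11}$$

**Step 2: Convex interpolation.** Let $z=(D/2)e^{\omega\tau}$, $y=(1+\omega)z$ and $p=(-\gamma+\mathrm iK)z=cy$. Then $\dot z=y-z$ and $|y|\le D/2$. Put $f_\tau=\int_0^\tau\langle p,\dot y\rangle$, which is bounded in $\tau$. For $\sigma,\tau\ge0$, (11) gives
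$$f_\tau-f_\sigma-\langle p(\sigma),y(\tau)-y(\sigma)\rangle=|y(\sigma)|^2B_c(\tau-\sigma)\ge\gamma|y(\tau)-y(\sigma)|^2.$$
Following the standard interpolation construction (compare [THG17]), define
$$f(\zeta)=\sup_{\sigma\ge0}\big\{f_\sigma+\langle p(\sigma),\zeta-y(\sigma)\rangle+\gamma|\zeta-y(\sigma)|^2\big\}.$$
The preceding inequality shows that $f(y(\tau))=f_\tau$. Taking $\sigma=\tau$ in the supremum then shows that $y(\tau)$ uniquely maximizes $\langle\zeta,p(\tau)\rangle-f(\zeta)$.

On $Q$, the function $f$ has Lipschitz constant at most $(K+5\gamma)D\le\rho$. Take $H=-f$. Since $f-\gamma|\cdot|^2$ is convex, the maximizer in (7) is a Lipschitz function of $z_j$. The solution is therefore unique. ∎

The second lemma obtains a square-root response from a Lipschitz payoff. Let $\delta>0$ satisfy $\delta^2=\min\{D/8,\lambda/(8\gamma)\}$. Put $S(z)=\delta z/\sqrt{|z|}$, with $S(0)=0$. Then $|S|<D/2$ on $Q$.

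**Lemma 5 (A square-root response).** *The function*
$$H(\zeta,z)=-2\gamma\max\big\{|S(z)|\,|\zeta-S(z)|,\ |\zeta|^2-|S(z)|^2\big\}$$
*is concave and $\rho$-Lipschitz in $\zeta$, and $\lambda$-Lipschitz in $z$. If $|z'|<2|S(z)|$, then $S(z)$ uniquely maximizes $H(\zeta,z)-\gamma\langle\zeta,z'\rangle$ over $Q$.*

*Proof.* Both entries of the maximum are convex and $3D$-Lipschitz in $\zeta\in Q$, and $6\gamma D\le\rho$.

As a function of $S$, the second entry has local Lipschitz constant $2|S|$. The first has local Lipschitz constant at most $|\zeta-S|+|S|$. Wherever the first attains the maximum,
$$|\zeta|^2-|S|^2\le|S|(|\zeta|+|S|).$$
There $|\zeta|\le2|S|$, so its constant is at most $4|S|$.

For $z\ne0$, the derivative of $S$ has operator norm $\delta^2/|S(z)|$. Thus $H$ has local Lipschitz constant at most $8\gamma\delta^2\le\lambda$ in $z$ away from zero. By continuity, it is $\lambda$-Lipschitz on $Q$.

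Finally, $H(S(z),z)=0$ and $H(\zeta,z)\le-2\gamma|S(z)||\zeta-S(z)|$. This proves the last assertion. ∎

*Proof of Theorem 1(b).* By Step 1 of Appendix C, there is a path $j_m\to\dots\to j_1\to j_0$ with $j_0$ fully averse and the other vertices selective. Relabel $j_r$ as $r$. For $r\ge1$, put $k(r)=r-1$ and $K_r=0$.

**Step 1: The root.** Give population $0$ the data of Lemma 4, so that $z_0=(D/2)e^{\omega_0\tau}$.

**Step 2: The chain.** For $0<r<m$, use the function of Lemma 5. If $z_{r-1}$ is a nonzero multiple of $e^{\omega_{r-1}\tau}$, then $S(z_{r-1})$ is a nonzero multiple of $e^{\omega_r\tau}$. Put
$$z_r=\frac{S(z_{r-1})}{1+\omega_r}.$$
Since $|1+\omega_r|>1/2$, we have $|z_r|<2|S(z_{r-1})|<D$. By Lemma 5, this path solves (7) with $y_r=S(z_{r-1})$.

**Step 3: The last population.** Take $H_m(\zeta,z)=-\rho|\zeta-z/4|$, which is of type (III). Since $\gamma|z_m|<\rho/2$ on $Q$, the best response is $y_m=z_{m-1}/4$. Put
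$$z_m=\frac{z_{m-1}}{4(1+\omega_{m-1})}.$$
This solves (7), and $|z_m|\le|z_{m-1}|<D$.

**Step 4: The game.** Apply Lemma 3 with the initial values of these paths. The trajectory is unique by Lemma 4 and Remark 4. By (8), for some $c>0$,
$$\phi\ge\frac\rho2|y_m-z_m|=\frac\rho2|\omega_{m-1}|\,|z_m|=c\,s^{-\kappa2^{1-m}}\ge c\,s^{-\theta}.\qquad∎$$

## F. Proofs of Theorems 1(c) and 2(b)

**Proposition 1 (A periodic orbit).** *Let $L,\alpha>0$. Suppose that a directed cycle contains a selective population and exactly $n$ neutral ones. Put*
$$\chi=\min\{1,\lambda/\gamma\},\qquad D=\min\{\eta_0/8,\ \chi^n\lambda/(3\gamma)\}.$$
*There are data for Lemma 3 such that (7) has a unique solution, along which $\phi_j\ge\gamma D^2$ at all times for every selective $j$ on the cycle.*

*Proof.* Let $k(j)$ be the successor of $j$ on the cycle. Every vertex of the cycle is neutral or selective.

**Step 1: Neutral populations relay their input.** For neutral $j$, take
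$$H_j=\chi\gamma\langle\zeta,z\rangle,\qquad K_j=0,\qquad z_j(0)=\chi z_{k(j)}(0).$$
Let $\Delta=\chi z_{k(j)}-z_j$. The point $y_j$ maximizes $\langle\cdot,\Delta\rangle$ on $Q$, and $\chi y_{k(j)}\in Q$. Hence
$$\langle\Delta,\dot\Delta\rangle=\langle\Delta,\chi y_{k(j)}-y_j\rangle-|\Delta|^2\le0.$$
Every solution therefore has $z_j=\chi z_{k(j)}$. Conversely, this path solves (7) with $y_j=\chi y_{k(j)}$.

**Step 2: Selective populations amplify it.** For selective $j$, let $j'$ be the next selective vertex on the cycle, possibly $j$ itself. Let $n_j\le n$ be the number of neutral vertices between them. Let $\Pi$ be the projection onto the disc of radius $R=\varepsilon_0D/4$ about the origin. Take
$$H_j(\zeta,z)=2\gamma\langle\zeta,\Pi(\chi^{-n_j}z)\rangle,\qquad K_j=K=\frac{20\gamma}{\varepsilon_0},\qquad z_j(0)=\frac{2\gamma D}{\gamma+\mathrm iK}.$$
The Lipschitz constant of $H_j$ in $\zeta$ is at most $2\gamma R\le\rho$. In $z$ it is at most $2\sqrt2\gamma D\chi^{-n}\le\lambda$. So $H_j$ is of type (III). By Step 1,
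$$P_j(\zeta)=\langle\zeta,p_j\rangle,\qquad p_j=(-\gamma+\mathrm iK)z_j+2\gamma\Pi(z_{j'}).$$

**Step 3: The orbit.** Suppose that all selective $z_j$ on the cycle equal a common $z$ with $|z|<R$. Then all $p_j$ equal $p=(\gamma+\mathrm iK)z$, and $\dot p=(\gamma+\mathrm iK)y-p$.

Initially $p=2\gamma D$. Under $y=(1+\mathrm i)D$, the point $p$ moves straight toward $D(\gamma-K)+\mathrm iD(\gamma+K)$. It stays on the line $\operatorname{Re}p+\operatorname{Im}p=2\gamma D$ and reaches $2\gamma D\mathrm i$ in finite time. Throughout this segment, $y$ is a best response.

The system is invariant under multiplication by $\mathrm i$. Repeating the segment gives a periodic solution with
$$|\operatorname{Re}p|+|\operatorname{Im}p|=2\gamma D,\qquad|z|\le2\gamma D/K<R.$$
Along it,
$$P_j(y)-P_j(z)=2\gamma D^2-\gamma|z|^2\ge\gamma D^2.$$

**Step 4: Uniqueness.** Suppose that another solution agrees with this one up to time $\tau_0\ge0$. If $p(\tau_0)$ is off the axes, the best responses are locally constant, so the solutions agree slightly longer.

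Otherwise, by symmetry, assume $p(\tau_0)=2\gamma D$. For a short time afterwards, $\operatorname{Re}p_j>0$ and $|z_j|<R\le D/2$ for every selective $j$ on the cycle. Thus $\operatorname{Re}y_j=D$, and almost everywhere
$$\operatorname{Im}\dot p_j=K\operatorname{Re}\dot z_j-\gamma\operatorname{Im}\dot z_j+2\gamma\operatorname{Im}\dot z_{j'}\ge KD/2-6\gamma D>0.$$
Each $p_j$ enters the open first quadrant at once, which forces $y_j=(1+\mathrm i)D$. Again the solutions agree slightly longer. Hence they agree at all times, and (8) completes the proof. ∎

*Proof of Theorem 1(c).* If $m=\infty$, a selective population lies on a cycle. Apply Proposition 1 and Lemma 3. ∎

*Proof of Theorem 2(b).* Put $\alpha'=\max\{\alpha,L/(1-\varepsilon)\}$, so that $\mathcal G(E,L,\alpha')\subseteq\mathcal G(E,L,\alpha)$. All populations are selective. Apply Proposition 1, with $\alpha'$ in place of $\alpha$, to a cycle through all of them.

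Here $n=0$ and $\eta_0\ge(1-\varepsilon)/2$, so $D=L/(120\alpha')$. Therefore
$$\phi\ge5M\alpha'D^2=\frac{ML^2}{2880\,\alpha'}=\frac M{2880}\min\Big\{L(1-\varepsilon),\frac{L^2}\alpha\Big\}.\qquad∎$$

## G. Proof of Theorem 3

Let $p_r(s)$ and $y_r(s)$ be the masses at state $1$ of the averaged flow and the best response of population $r$. Put $X_r=sp_r$. In continuous time $dX_r/ds=y_r$, and in discrete time $X_r(s+1)-X_r(s)=y_r(s)$. Both $X_r$ and $s-X_r$ are nondecreasing, so $p_r$ stays in $(0,1)$.

**Step 1: Best responses.** Clearly $y_0=0$. For $0<r<m$, a candidate mass $\xi\in[0,1]$ earns
$$\min_{w\in[0,1]}\big(\xi w^n-nwp_{r-1}\big)-\xi p_r.$$
For $\xi>0$, the unique minimizer is $w=\min\{1,(p_{r-1}/\xi)^{1/(n-1)}\}$. The derivative of the payoff in $\xi$ is $w^n-p_r$. Hence the unique best response is
$$y_r=\min\{1,\ p_{r-1}p_r^{1-q}\}.\tag{12}$$
Population $m$ earns $-2|\xi-p_{m-1}|-\xi p_m$. Its unique best response is $y_m=p_{m-1}$, and $\phi_m\ge|p_m-p_{m-1}|$.

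**Step 2: Asymptotics.** We show by induction that $p_r\sim c_rs^{-q^{-r}}$ with $c_r>0$, for $0\le r<m$. The base case is $p_0=p_0(1)/s$.

Suppose that $p_{r-1}\sim cs^{-\theta}$ with $0<\theta\le1$. By (12), $y_r\ge p_{r-1}$. Hence $X_r\to\infty$, and $p_r\ge c'p_{r-1}$ for some $c'>0$ and all large $s$. It follows that
$$p_{r-1}p_r^{1-q}=O(p_{r-1}^{2-q})\to0,$$
so the truncation in (12) is eventually inactive.

Since $X_r\to\infty$ and $y_r\le1$, the derivative of $X_r^q$, or its increment in discrete time, is asymptotic to
$$qX_r^{q-1}y_r=qs^{q-1}p_{r-1}\sim qc\,s^{q-1-\theta}.$$
As $q>\theta$, integration or summation gives $X_r^q\sim qc\,s^{q-\theta}/(q-\theta)$. Thus $p_r\sim c_rs^{-\theta/q}$ with $c_r>0$, which completes the induction.

**Step 3: Exploitability.** Let $\theta=q^{-(m-1)}<1$. Integrating or summing $y_m=p_{m-1}$ gives $p_m\sim p_{m-1}/(1-\theta)$. Therefore
$$\phi\ge|p_m-p_{m-1}|\sim\frac{\theta\,c_{m-1}}{1-\theta}\,s^{-\theta}.\qquad∎$$
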